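# A quorum for recall in the layered three-state BEG network at zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered Blume–Emery–Griffiths (BEG) neural network is studied at zero temperature, for infinitely wide layers, with any finite number $k$ of condensed patterns of activity $a$. As $ka\to0$, the critical capacity is proved to be asymptotic to $ka/[4\ln(1/ka)]$, and two correction terms are obtained. Superpositions therefore survive at loads that destroy every single pattern. At small load $\alpha$ and $a\ll\alpha$ there is a sharp quorum of about $(4\alpha/a)\ln(1/\alpha)$ patterns. A group of this size is transmitted almost perfectly to any depth, while every state with fewer condensed patterns is forgotten. For small loads and activity sufficiently close to one, many-pattern states also give an attracting pattern-fluctuation retrieval phase at zero temperature.

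## 1 Introduction

Mixtures of stored patterns are usually more fragile than the patterns themselves, and the capacity of a Hebbian network is accordingly computed with one condensed pattern. This is also the practice for the BEG network, a three-state model derived from the mutual information [1,2], in which a second Hebbian coupling replaces the external threshold. Bollé, Erichsen and Theumann [3] solved its layered version under this assumption and obtained its phase diagrams. Here we ask whether their network has loads at which no pattern gets through alone, although groups of patterns do.

It does. Let $\alpha_k(a)$ be the supremum of the loads at which some state with at most $k$ condensed patterns keeps a nonvanishing overlap. We work at zero temperature and let the width tend to infinity before the depth. We prove that, uniformly as $ka\to0$,

$$
\alpha_k(a)=\frac{ka}{4\ln\frac1{ka}+4\ln\ln\frac1{ka}+2\ln\frac{8e}{\pi}+o(1)} .\tag{1}
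$$

Thus the single-pattern capacity vanishes as $a\to0$, whereas $\sup_k\alpha_k(a)$ stays bounded away from zero. The least number of patterns that can be transmitted is

$$
k_*=\frac{2\alpha}{a}\Big[\ln\frac{e}{2\pi\alpha^2}+o(1)\Big],\qquad \alpha\to0,\quad a/\alpha\to0 .\tag{2}
$$

The mechanism is collective inhibition. Each recalled pattern inhibits the sites outside its support by an amount of order $a$. These contributions add up to $ka$, while the cross-talk has standard deviation about $\sqrt{2\alpha ka}$. A large group can therefore keep the background silent when a small group cannot. The harder part is the converse, which has to exclude asymmetric and oscillating states, as well as weak retrieval on an active background.

The closest earlier work is that of Kimoto and Okada [4] on unions of sparse binary patterns. With an externally adjusted threshold, their signal-to-noise analysis gives a capacity that *decreases* with the number of patterns. Spurious states have long been known to be prominent for biased patterns without activity control [5], and Gayrard [6] has constructed mixed memories rigorously in Hopfield models. Parallel recall through blank entries goes back to Agliari et al. [7]. Albanese et al. [8] study it in the fully connected BEG network at subextensive load, and treat extensive load with one pattern. Heusel and Löwe [9] observed that the threshold generated by one very sparse BEG pattern is too weak, and restored storage by adding an external one. To our knowledge, neither a minimum group size nor a sharp capacity over all many-pattern orbits has been obtained before.

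Section 2 defines the network. Section 3 proves the recurrence relations for $k$ patterns and some one-step estimates. Section 4 establishes (1) and (2), and then treats the information content, the fluctuation phase and the changeover to the diluted network. Section 5 contains some remarks.

## 2 The Model

Each layer $t=1,2,\dots$ carries $N$ neurons $\sigma_i^t\in\{0,\pm1\}$ and $p$ patterns, with $p/N\to\alpha>0$. The pattern entries $\xi_i^{\mu,t}$ are independent. They equal $\pm1$ with probability $a/2$ each and $0$ with probability $b=1-a$, where $0<a<1$. With $\eta=(\xi^2-a)/(ab)$, the couplings of [3] are

$$
J^t_{ij}=\frac1{a^2N}\sum_\mu\xi_i^{\mu,t+1}\xi_j^{\mu,t},\qquad
K^t_{ij}=\frac1N\sum_\mu\eta_i^{\mu,t+1}\eta_j^{\mu,t}.
$$

At zero temperature, with $\operatorname{sgn}0=0$,

$$
\sigma_i^{t+1}=\operatorname{sgn}(h_i)\,\mathbf 1\{|h_i|+\theta_i>0\},\qquad
h_i=\sum_jJ^t_{ij}\sigma_j^t,\quad \theta_i=\sum_jK^t_{ij}(\sigma_j^t)^2 .
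$$

The input $\sigma^1$ may depend on the first-layer patterns and on independent randomness.

The retrieval and fluctuation overlaps of a layer are

$$
m_N^\mu=\frac1{aN}\sum_i\xi_i^\mu\sigma_i,\qquad l_N^\mu=\frac1N\sum_i\eta_i^\mu\sigma_i^2 .
$$

They produce the fields $ah=\sum_\mu\xi^\mu m^\mu_N$ and $a\theta=a\sum_\mu\eta^\mu l^\mu_N$ on the next layer. For fixed $k$, the patterns $\mu>k$ contribute to these fields the variances

$$
\Delta_N^2=a\sum_{\mu>k}(m_N^\mu)^2,\qquad \Omega_N^2=\frac ab\sum_{\mu>k}(l_N^\mu)^2 .
$$

We say that a layer has *macrostate* $\big((m^\mu,l^\mu)_{\mu\le k},\Delta,\Omega\big)\in\mathbb R^{2k}\times(0,\infty)^2$ if, in probability, the corresponding quantities converge to these values and $\max_{\mu>k}(|m_N^\mu|+|l_N^\mu|)\to0$. No symmetry or sign condition is imposed on the $k$ condensed overlaps, and some of them may be zero.

## 3 Dynamics: Recurrence Relations

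Let $\xi^1,\dots,\xi^k$ be independent pattern entries. Let $z,w$ be independent standard Gaussian variables, with density $\phi$ and distribution function $\Phi$. Given a macrostate, put

$$
S=\sum_{\mu\le k}\xi^\mu m^\mu,\qquad U=a\sum_{\mu\le k}\eta^\mu l^\mu,\qquad H=S+\Delta z,\qquad\Theta=U+\Omega w,
$$

$$
\sigma=\operatorname{sgn}(H)\mathbf 1\{|H|+\Theta>0\},\qquad q=E\sigma^2,\qquad X=E\,z\sigma,\qquad Y=E\,w\sigma^2 .
$$

With primes denoting the next layer, the recurrence relations are

$$
\begin{aligned}
m'^\mu&=E[\sigma\mid\xi^\mu=1],&\qquad l'^\mu&=E[\sigma^2\mid\xi^\mu\ne0]-E[\sigma^2\mid\xi^\mu=0],\\
\Delta'^2&=\alpha q+X^2,& b^2\Omega'^2&=\alpha q+Y^2 .
\end{aligned}\tag{3}
$$

For $k=1$ these are the zero-temperature relations of [3], with the fields multiplied by $a$. The underlying separation into signal and noise is due to Domany, Kinzel and Meir [10]. We include a proof so that our results apply to the network itself.

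**Proposition 1.** *If a layer has a macrostate, then the next layer has the macrostate given by (3).*

*Proof.* The new patterns are independent of the old overlaps. We condition on the latter and, passing to subsequences, treat them as deterministic. The sites of the new layer are then independent and identically distributed.

At one site the variables $\hat\xi^\mu=\xi^\mu/\sqrt a$ and $\hat\eta^\mu=\sqrt{ab}\,\eta^\mu$ are bounded, centred and orthonormal. The noise terms are $\Delta_Nz_N$ and $\Omega_Nw_N$, where

$$
z_N=\sum_{\mu>k}u_\mu\hat\xi^\mu,\qquad w_N=\sum_{\mu>k}v_\mu\hat\eta^\mu ,
$$

and $u,v$ are unit vectors whose largest entries tend to zero. By Lindeberg's theorem $(z_N,w_N)\to(z,w)$ in law. The update rule is continuous off a null set, so the output $\sigma_N$ converges to $\sigma$ jointly with these variables and $\xi^1,\dots,\xi^k$. The law of large numbers gives the limits $E\xi^\mu\sigma/a$ and $E\eta^\mu\sigma^2$ for the condensed overlaps. By sign symmetry this is the first line of (3).

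Let $V=(\hat\xi^\mu\sigma_N)_{\mu>k}$. We claim that $|EV-Xu|\to0$. Choose $f(\xi^1,\dots,\xi^k,z,w)$, smooth and compactly supported in $(z,w)$, with $E(\sigma-f)^2<\varepsilon^2$. Let $f_N$ be its value at $(z_N,w_N)$. By Bessel's inequality, replacing $\sigma_N$ by $f_N$ changes $EV$ by at most $\varepsilon+o(1)$. Taylor expansion in the $\mu$-th summands gives

$$
E\hat\xi^\mu f_N=u_\mu E\partial_zf_N+O(u_\mu^2+v_\mu^2).
$$

The vector of error terms tends to zero in norm. Moreover $E\partial_zf_N\to Ezf$, which is within $\varepsilon$ of $X$. This proves the claim.

Now $\Delta_N'^2=|N^{-1}\sum_iV_i|^2$, where the $V_i$ are independent copies of $V$. The diagonal terms converge to $\alpha q$, since $p^{-1}\sum_\mu(\hat\xi^\mu)^2\to1$ in mean. The off-diagonal part has mean $(1-1/N)|EV|^2\to X^2$. Its variance is $O(1/N+p/N^2)$, because $EVV^T\le I$. Finally, the claim, Hoeffding's inequality and a union bound show that the largest coordinate of $N^{-1}\sum_iV_i$ tends to zero. The same argument with $(\hat\eta,\sigma^2,v,Y)$ treats $b\Omega'_N$. ∎

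Suppose the input $\sigma^1_i$ is a fixed nonzero function of $\xi_i^{1,1},\dots,\xi_i^{k,1}$. Then the last paragraph applies with $EV=0$, and the input has a macrostate with $\Delta^2=b^2\Omega^2=\alpha E(\sigma_i^1)^2$.

Next we collect some estimates for one step. Write

$$
\rho=ka,\quad \tau=\frac ab\sum_{\mu\le k} l^\mu,\quad R^2=\Delta^2+\Omega^2,\quad\gamma=\frac{|\tau|}R,\quad\tan\psi=\frac\Omega\Delta,\quad\delta=\max_{\mu\le k}\{|m^\mu|,|l^\mu|\}.
$$

Let $n=\sum_{\mu\le k}(\xi^\mu)^2$, and call a site *blank* if $n=0$. This has probability $b^k\ge1-\rho$. On a blank site $S=0$ and $U=-\tau$, so the site is active exactly when $W>\tau/R$, where

$$
W=|z|\cos\psi+w\sin\psi\quad\text{has density}\quad 2\phi(x)\Phi(x\Delta/\Omega).
$$

A subscript $\mu$ on $S,H,\Theta$ means that $\xi^\mu$ has been replaced by $0$. We write $x^\pm=\max(\pm x,0)$.

**Lemma 2.** *For every macrostate the following hold.*

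(i) $|\tau'|\le\rho/b$ *and* $\tau'^2\le\rho q/b^3$.

(ii) $\sqrt{X^2+Y^2}\ge2b^k\phi(\gamma)\Phi(\gamma\Delta/\Omega)$.

(iii) $|m'^\mu|\le2\Phi(|m^\mu|/\Delta)-1$. *Moreover $m'^\mu=\lambda^\mu m^\mu$, and*

$$
\lambda^\mu\Delta=\int_{-1}^1E\Big[\phi\Big(\frac{\Theta^--S_\mu+xm^\mu}\Delta\Big)\,\Big|\,\xi^\mu\ne0\Big]dx,\qquad X=2E\phi\Big(\frac{\Theta^--S}\Delta\Big).\tag{4}
$$

(iv) $|l'^\mu|\le\phi(0)(|m^\mu|+|l^\mu|/b)/\Omega$, *and also*

$$
|l'^\mu|\le\frac{\sqrt{2/\pi}}\Delta\,E\Big(\frac{|l^\mu|}b-\Theta_\mu^+\Big)^++\frac{(m^\mu)^2}{\Delta^2}.\tag{5}
$$

(v) *Up to errors bounded by an absolute constant times $\rho\delta/\Delta$,*

$$
q=1-\frac\psi\pi,\qquad X=\frac{1+\cos\psi}{\sqrt{2\pi}},\qquad Y=\frac{\sin\psi}{\sqrt{2\pi}} .
$$

*Proof.* (i) The first bound follows from $|l'^\mu|\le1$. For the second, apply Cauchy–Schwarz to $\tau'=b^{-2}E(n-\rho)\sigma^2$, using $\operatorname{Var}n=\rho b$.

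(ii) For fixed pattern entries, $\sigma$ is nondecreasing in $z$ and $\sigma^2$ is nondecreasing in $w$. Hence every pattern configuration contributes nonnegatively to $X$ and $Y$. Keeping only blank sites,

$$
X\cos\psi+Y\sin\psi\ge b^kE[W;W>\tau/R].
$$

The density of $W$ shows that $E[W;|W|\le\gamma]\ge0$. For either sign of $\tau$, the last expectation is therefore at least $\int_\gamma^\infty2x\phi(x)\Phi(x\Delta/\Omega)\,dx$. This gives (ii).

(iii) We have $\sigma=\mathbf 1\{H>\Theta^-\}-\mathbf 1\{H<-\Theta^-\}$. Given $w$ and the squares of the pattern entries, $\Theta$ is fixed while $S$ and $H_\mu$ are symmetric. Hence

$$
m'^\mu=\operatorname{sgn}(m^\mu)\,P\big(|H_\mu-\Theta^-|<|m^\mu|\ \big|\ \xi^\mu\ne0\big).
$$

Among intervals of a given length, the centred one has the largest Gaussian measure. This proves the bound. Integration over $z$ gives (4).

(iv) Changing $\xi^\mu$ from $0$ to $\pm1$ adds $\pm m^\mu$ to $H$ and $l^\mu/b$ to $\Theta$. Thus

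$$
l'^\mu=\tfrac12\sum_\pm P\big(|H_\mu\pm m^\mu|+\Theta_\mu+l^\mu/b>0\big)-P\big(|H_\mu|+\Theta_\mu>0\big).
$$

Integration over $w$ gives the first bound. The function $x\mapsto P(|x+\Delta z|>y)$ has second derivative bounded by $\Delta^{-2}$, so deleting $\pm m^\mu$ costs at most $(m^\mu)^2/\Delta^2$. What remains is, up to sign, the probability that $|H_\mu|$ lies between $-\Theta_\mu$ and $-\Theta_\mu-l^\mu/b$. The part of this interval in $[0,\infty)$ has length at most $(|l^\mu|/b-\Theta_\mu^+)^+$. The conditional density of $|H_\mu|$ is at most $\sqrt{2/\pi}/\Delta$, and (5) follows.

(v) The variable $\sigma_0=\operatorname{sgn}(z)\mathbf 1\{W>0\}$ vanishes on a wedge of half-angle $\psi$ about the negative $w$-axis. Polar coordinates give the three stated values for $\sigma_0$. We can have $\sigma\ne\sigma_0$ only if $|\Delta z|\le|S|$ or $R|W|\le|S|+|U|$. This confines $(z,w)$ to three strips through the origin, of half-width at most $(|S|+|U|)/\Delta$. The Gaussian integral of $1+|z|+|w|$ over such a strip is at most a constant times its width. Finally, $E|S|+E|U|\le3\rho\delta$. ∎

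## 4 Critical capacities and flows

We say that the network *forgets* at $(a,k,\alpha)$ if $\delta\to0$ along every orbit of (3). By Proposition 1, every input with such a macrostate then loses all its overlaps. The capacity $\alpha_k(a)$ is the supremum of the loads at which the network does not forget. We first dispose of large loads.

**Lemma 3.** *For $\alpha\ge2$ and all $a,k$, we have $\delta\to0$ exponentially fast along every orbit.*

*Proof.* Bessel's inequality gives $ab\sum_\mu(l'^\mu)^2\le q$. From the second layer on, therefore, $EU^2\le\Omega^2/\alpha$. Since $EU=0$,

$$
q\ge E\Phi(U/\Omega)\ge\frac12-\frac{\phi(0)}{2\sqrt\alpha}.
$$

Hence $\Delta^2,\,b^2\Omega^2\ge0.7>2/\pi$ on all later layers. Lemma 2(iii) makes each $m^\mu$ decay geometrically, and Lemma 2(iv) gives $|l'^\mu|\le(|m^\mu|+|l^\mu|)/2$. ∎

For the sparse regime, put

$$
L=\ln\frac1\rho,\qquad\Gamma=\ln\frac{8L^2}{\pi\rho^2},\qquad
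\mathcal K=\big\{1-L^{-2}\le m^\mu,l^\mu\le1\text{ for all }\mu\le k,\ \ R^2\le\rho^2/\Gamma\big\}.
$$

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\rho_0>0$ such that the following holds whenever $\rho=ka\le\rho_0$.*

(A) *If $\rho/(2\alpha)\ge\Gamma+1+\varepsilon$, then (3) maps $\mathcal K$ into itself. The input $\sigma_i^1=\operatorname{sgn}\sum_{\mu\le k}\xi_i^{\mu,1}$ has its macrostate in $\mathcal K$, and gives $m^\mu,l^\mu\ge1-3\rho$ for all $\mu\le k$ on every layer.*

(B) *If $\rho/(2\alpha)\le\Gamma+1-\varepsilon$, then $\delta\to0$ exponentially fast along every orbit of (3).*

*In particular, (1) holds.*

In the proof, $c$ and $C$ are positive absolute constants. The symbol $o(1)$ refers to $\rho\to0$ and is uniform in $a,k,\alpha$ and the orbit. We use $\Gamma\sim2L$ and the identity

$$
4\phi(\gamma)^2=\frac{\rho^2}{4L^2}\,e^{\Gamma-\gamma^2}.\tag{6}
$$

*Proof of (A).* In $\mathcal K$ we have $\rho(1-L^{-2})\le\tau\le\rho/b$, so $\gamma^2\ge\Gamma-o(1)$. By (6),

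$$
2\phi(\gamma)\le(1+o(1))\rho/\Gamma,\qquad 2\Phi(-\gamma)\le2\phi(\gamma)/\gamma=O(\rho L^{-3/2}).
$$

Let $Z=z\cos\psi+w\sin\psi$. A blank site is active with probability at most $2\Phi(-\gamma)$. Blank sites contribute $2b^kE[(z,w);\,z>0,\,Z>\gamma]$ to the vector $(X,Y)$. The component of this contribution along $(\cos\psi,\sin\psi)$ lies in $[0,2\phi(\gamma)]$. Its orthogonal component has modulus at most $2\Phi(-\gamma)$.

On a site where only pattern $\mu$ is active, $U>1/2$ and $\xi^\mu S>1/2$. Since $\Delta,\Omega\le\rho$, the output is $\xi^\mu$ unless $|z|$ or $|w|$ exceeds $1/(2\rho)$. These sites thus have error probability $O(\rho^2)$ and contribute $O(\rho^2)$ to $(X,Y)$. Sites with $n\ge2$ have probability at most $\rho^2$. Altogether,

$$
q\le\rho\big(1+O(L^{-3/2})\big),\qquad X^2+Y^2\le(1+o(1))\rho^2/\Gamma^2 .\tag{7}
$$

Given $\xi^\mu$, some other pattern is active with probability at most $\rho$. Hence $m'^\mu,l'^\mu\ge1-3\rho$. Moreover,

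$$
\frac{b^2R'^2}{\rho^2}\le\frac{1+O(L^{-3/2})}{\Gamma+1+\varepsilon}+\frac{1+o(1)}{\Gamma^2}=\frac1\Gamma-\frac{\varepsilon+o(1)}{\Gamma^2}.
$$

Since $b=1-O(\rho)$, the image lies in $\mathcal K$. The stated input has $m^\mu,l^\mu\ge1-2\rho$ and $R^2\le2\alpha\rho/b^2$, so it lies in $\mathcal K$ as well. ∎

*Proof of (B).* By the hypothesis and Lemma 3, we may assume

$$
\rho/(5L)\le\alpha\le2 .\tag{8}
$$

*Step 1: the blank sites become active.* Put $g=\gamma^2$, with $1/0=\infty$. Since $R'^2\ge2\alpha q+X^2+Y^2$, Lemma 2(i) gives

$$
\frac1{g'}\ge\frac{2\alpha b^3}\rho+\frac{b^2(X^2+Y^2)}{\rho^2}.\tag{9}
$$

In particular $g\le\Gamma+1$ from the second layer on. On these layers Lemma 2(i) also gives $\Delta^2\ge\alpha b^3\tau^2/\rho$. By (8), therefore, $\gamma\Delta/\Omega\ge g/\sqrt{6L}$.

Suppose $g\ge L$, and write $g=\Gamma+y$. Then $\Phi(\gamma\Delta/\Omega)=1-o(1)$. We insert Lemma 2(ii) and (6) into (9), and use $1/g=1/\Gamma-y/(\Gamma g)$. This yields

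$$
\Gamma^2\Big(\frac1{g'}-\frac1g\Big)\ge\varepsilon-1-o(1)+(1-o(1))e^{-y}+\frac{\Gamma}{g}\,y .
$$

For $-4\le y\le1$ the right side is at least $\varepsilon/2$, because $\Gamma/g\to1$ and $e^{-y}+y\ge1$. For $y<-4$ it is at least $e^{|y|}/2-3|y|-2>1$. So $1/g$ increases by a fixed amount at each step, and after finitely many layers $g<L$.

Whenever $g<L$, Lemma 2(ii) gives $X^2+Y^2\ge\rho/7$, and (9) gives $g'\le8\rho$. Hence $\gamma^2\le8\rho$ on all later layers. The blank sites alone now give $X\ge(2\pi)^{-1/2}-o(1)$ and $q\ge1/2-o(1)$. Eventually, therefore,

$$
\Delta\ge1/3,\qquad\Omega\ge\sqrt\alpha/2 .\tag{10}
$$

*Step 2: a lower bound on the noise.* By Lemma 2(iii), the retrieval overlaps decay if $\Delta^2$ stays above $2/\pi$ by a fixed amount. Let $\bar\delta=\limsup_t\delta\le1$. We claim that

$$
\liminf_t\Delta^2\ge\frac2\pi+\frac\alpha{20}-C\rho\bar\delta .\tag{11}
$$

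Put $A=2\pi\alpha$. By Lemma 2(v) and (10),

$$
2\pi\Delta'^2=Aq+(1+\cos\psi)^2+O(\rho\delta),\qquad 2\pi b^2\Omega'^2=Aq+\sin^2\psi+O(\rho\delta).\tag{12}
$$

Consequently

$$
b^2\sin^2\psi'\le\frac{b^2\Omega'^2}{\Delta'^2+b^2\Omega'^2}\le\frac{A+\sin^2\psi}{2(A+1+\cos\psi)}+O(\rho\delta).
$$

Here we replaced $Aq$ by $A$, which is allowed because $\sin^2\psi\le1+\cos\psi$. The last fraction increases with $\psi$ and is at most $1/2$.

Let $\bar\psi=\limsup_t\psi$ and $s=\sin\bar\psi$. We find first that $s^2\le1/2+o(1)$, so $\cos\bar\psi\ge0.7$. Using this in the same inequality gives

$$
s^2\le(1+o(1))x^2+O(\rho\bar\delta),\qquad x=\sqrt{\frac A{2A+2.4}} .
$$

By Lemma 2(v) and $\bar\psi\le\pi s/2$, we have $\liminf_tq\ge1-x/2-o(1)$. Also

$$
4-(1+\cos\bar\psi)^2=s^2\,\frac{3+\cos\bar\psi}{1+\cos\bar\psi}\le2.18\,s^2,
\qquad 2.18\,x^2\le0.91A(1-2x^2).
$$

Substitution in (12) gives

$$
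\liminf_t\,(2\pi\Delta^2-4)\ge A\big[0.09-x/2+1.82x^2-o(1)\big]-O(\rho\bar\delta).
$$

The quadratic exceeds $0.055$ for every $x$. This proves (11).

*Step 3: the overlaps decay.* The error term in (11) may exceed $\alpha$, so we use that bound twice. Since $\bar\delta\le1$, it first gives $\sqrt{2/\pi}/\Delta\le1+C\rho$ on all late layers. Let $\bar m=\limsup_t\max_\mu|m^\mu|$. We have $2\Phi(u)-1\le\sqrt{2/\pi}\,u-cu^3$ on $[0,2]$, so Lemma 2(iii) yields

$$
\bar m\le(1+C\rho)\bar m-c\bar m^3 .
$$

Thus $\bar m^2\le C\rho$.

For the fluctuation overlaps, consider the event that $w\ge4$ and all entries other than $\xi^\mu$ vanish. It has probability at least $c$. On it, (8) and (10) give $\Theta_\mu\ge2\sqrt\alpha-2\rho\ge\sqrt\alpha$. For $0\le\ell\le2$ we have $(\ell-\sqrt\alpha)^+\le\ell(1-\sqrt\alpha/2)$. Since $\rho=o(\sqrt\alpha)$, inequality (5) becomes

$$
|l'^\mu|\le(1-c\sqrt\alpha)|l^\mu|+9(m^\mu)^2 .\tag{13}
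$$

Hence $\limsup_t|l^\mu|\le C\rho/\sqrt\alpha$, and so $\bar\delta\le C\sqrt{\rho L}$.

By (8), the error $C\rho\bar\delta$ is now $o(\alpha)$. A second use of (11) gives $\Delta^2\ge2/\pi+\alpha/30$ on all late layers. Lemma 2(iii) makes every $m^\mu$ decay geometrically, and (13) then does the same for every $l^\mu$. ∎

The states in (A) are also linearly stable against the intrusion of other patterns. Give a further pattern infinitesimal overlaps $m,l$. The formulas in the proof of Lemma 2 show that one step multiplies $m/\Delta$ by $X/\Delta'$ and $l/\Omega$ by $Y/(b\Omega')$. Since $X^2,Y^2\le q$, both factors are at most $(1+\alpha)^{-1/2}$.

We now fix the load, and let $k_*(a,\alpha)$ be the least $k$ at which the network does not forget. We also consider the information content $i^\mu=\alpha I(\sigma;\xi^\mu)$ of [3], where $I$ is the single-site mutual information in nats.

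**Corollary 5.** (a) *Let $0<\varepsilon<1$ and $\rho_\pm=2\alpha\big[\ln\frac{e}{2\pi\alpha^2}\pm\varepsilon\big]$. If $a$ and $\alpha$ are below a bound depending only on $\varepsilon$, then*

$$
\rho_-/a<k_*\le\lceil\rho_+/a\rceil .
$$

*In particular, (2) holds.*

(b) *There is $c>0$ such that $c\le\sup_k\alpha_k(a)\le2$ for all sufficiently small $a$.*

(c) *As $ka\to0$, the supremum over loads and orbits of $\limsup_t\sum_{\mu\le k}i^\mu$ is $(1+o(1))(ka)^2/4$.*

*Proof.* (a) The function $\rho/(2\alpha)-\Gamma$ increases with $\rho$. At $\rho=\rho_\pm$ we have $L/\rho\sim1/(4\alpha)$, so it equals $1\pm\varepsilon+o(1)$. Apply Theorem 4 with $\varepsilon/2$.

(b) Use $k=\lfloor\rho_0/a\rfloor$ in Theorem 4(A), together with Lemma 3.

(c) In case (B), $P(\sigma\ne\sigma_0)\to0$, so the information tends to zero. At all other loads $\alpha\le(1+o(1))\rho/(4L)$. Independence of the patterns and conditioning on whether the site is blank give

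$$
\sum_\mu I(\sigma;\xi^\mu)\le I(\sigma;\xi^1,\dots,\xi^k)\le-\rho\ln\rho-(1-\rho)\ln(1-\rho)+\rho\ln3\sim\rho L .
$$

Conversely, take the largest load allowed in (A), and let $n^\mu=E[\sigma^2\mid\xi^\mu\ne0]\ge1-3\rho$. Write $I(\sigma^2;(\xi^\mu)^2)$ as an average of relative entropies and keep the term with $\xi^\mu\neq0$. By (7),

$$
I(\sigma;\xi^\mu)\ge a\,[\,n^\mu\ln(1/q)-\ln2\,]\ge(1-o(1))aL .
$$

Summing over $\mu$ completes the proof. ∎

At the best load, each member of the group thus has $i^\mu\sim ka^2/4$. This is $k$ times the most it can achieve alone.

At the other end of the activity range, groups change the pattern-fluctuation phase $Q$, in which $m=0$ and $l>0$. With one condensed pattern, numerical studies found this state to be only a saddle point at zero temperature, in both the layered [3] and the extremely diluted network [11]. With many patterns it can attract.

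**Theorem 6.** *There is $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, $a^2(1+\alpha)>1$ and $k=\lfloor1/(4b)\rfloor$. Then there is a nonempty open set of macrostates whose orbits satisfy, for every $\mu\le k$, $l^\mu\ge0.7$ on all layers and $m^\mu\to0$ exponentially fast.*

*Proof.* Fix $\omega\le0.02$ so small that the event $B=\{\omega(1+|z|+|w|)\ge0.16\}$ has probability at most $\omega^2/4$. Set $\alpha_0=\omega^2/2$. The hypotheses imply $b<\alpha/2\le\omega$ and $a^k\ge3/4$. For $0<r\le1/k$, consider the compact set

$$
0.7\le l^\mu\le1,\qquad \alpha/2\le\Delta^2\le1,\qquad\alpha/2\le b^2\Omega^2\le\omega^2,\qquad|m^\mu|\le r\Delta .
$$

If all $k$ patterns are active at a site, then $bU\ge0.7kb\ge0.16$. Otherwise $bU\le1/4-0.7$. Also $b|H|+b\Omega|w|\le\omega(1+|z|+|w|)$. Outside $B$, therefore, $\sigma^2=\prod_\mu(\xi^\mu)^2$ almost surely. It follows that

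$$
l'^\mu\ge3/4-\omega^2/2,\qquad q>1/2,\qquad|Y|\le\sqrt{P(B)}\le\omega/2 .
$$

Since $X^2\le2/\pi$, the first three conditions are preserved.

When all $m^\mu$ vanish, (4) gives $\lambda^\mu\Delta\le X/a$. Moreover $X^2\le q$ gives $\Delta'\ge X\sqrt{1+\alpha}$. Thus

$$
\frac{\lambda^\mu\Delta}{\Delta'}\le\frac1{a\sqrt{1+\alpha}}<1 .
$$

By continuity and compactness, for small $r$ this ratio is bounded by a constant below one on the whole set. The set is then invariant, and each $m^\mu/\Delta$ contracts. Its interior is the required open set. ∎

Finally we consider the amplitude $D$ with which [3] interpolates between the layered network ($D=1$) and the extremely diluted one ($D=0$). It replaces $X^2,Y^2$ in (3) by $DX^2,DY^2$. At sufficiently small loads, any $D<1$ removes the quorum.

**Proposition 7.** *Let $0\le D<1$, $k=1$ and $\alpha<(1-D)/(2\pi)$. For every $a$, no orbit starting with $m\ne0$ has $(m,l)\to0$.*

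*Proof.* Lemma 2(i) still gives $\gamma^2\le a/(2\alpha b^3)$ from the second layer on. Hence $q\ge b\Phi(-\gamma)$ is bounded below, and $\Delta,\Omega$ stay in a compact subset of $(0,\infty)$.

Suppose $(m,l)\to0$. Then (4) gives $\lambda\Delta-X\to0$, and Lemma 2(v) gives $\liminf X^2\ge1/(2\pi)$. The positive factor $\lambda\Delta/\Delta'$ that multiplies $|m|/\Delta$ therefore has lower limit at least $(2\pi\alpha+D)^{-1/2}>1$. This contradicts $m\to0$. ∎

## 5 Concluding remarks

For sparse patterns at zero temperature, the single-pattern phase diagram underestimates the capacity of the layered BEG network by an unbounded factor. The self-generated threshold is shared by all the patterns being recalled, so a pattern that is lost on its own is transmitted when enough unrelated patterns accompany it. Near full activity, many-pattern states also allow fluctuation retrieval without thermal noise.

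All our statements concern the model without an external threshold, with finitely many condensed patterns and with the width sent to infinity first. We have not determined $\alpha_k$ when $ka$ is of order one. It also remains open whether a quorum exists at positive temperature or in the fully connected network.
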